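# A LINEAR TWO-LEVEL PROGRAMMING PROBLEM WITH PRICE AND QUANTITY INSTRUMENTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Two-level programming takes a wider form when the policy maker can move prices as well as resource supplies. Section 2 extends the basis theorem of Candler and Townsley [4] to this form, and finds a sharp threshold for the number of bases required. Sections 3 and 4 develop an algorithm. Section 5 bounds its running time and proves a matching conditional lower bound. An example and some open questions occupy Sections 6 and 7.

The policy problem has three ingredients:

i) *Quantity instruments*, such as quotas, change the right hand side of a behavioral linear program.

ii) *Price instruments*, such as subsidies, change its objective function.

iii) *Impact restraints*, such as output targets, limit the responses that the policy maker will accept.

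Candler and Townsley treated quantity instruments, assuming unique responses. They proved that an optimal policy is the "high point" of some behaviorally optimal basis, so that a finite search suffices. They left open the case in which both kinds of instrument are present.

Let the behavioral program have $n$ variables and $m$ equations. Let $p$ and $q$ be the numbers of independent price and quantity instruments. Ties between responses are allowed, and are broken by a fixed lexicographic rule. The results are as follows.

a) The basis theorem holds for the wider problem. Only certain *attainable* bases are needed, and they can be listed in polynomial time per basis.

b) Let $m/n\to\mu\in(0,1)$, $p/n\to\alpha$ and $q/n\to\kappa$. If
$$\alpha<\frac{\mu(1-\mu)}{1+\mu}\quad\text{or}\quad\kappa<\frac{\mu(1-\mu)}{2-\mu},$$
only an exponentially small fraction of the $\binom nm$ column sets can be attainable. If both inequalities are strictly reversed, there are problems in which almost all are attainable.

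c) Taking the worst $m$, the growth rate $2^n$ occurs exactly when $\alpha\ge1/6$ and $\kappa\ge1/6$. When one ratio is below $1/6$ and the other is above an explicit level, the rate is found in closed form. When $p+q=o(n)$, the count is $O(1.612^n)$.

d) Under the Strong Exponential Time Hypothesis, and with impact restraints allowed, the exponent of the algorithm is optimal for every $\alpha$ and $\kappa$.

The general worst-case bounds in the recent literature come from trying every basis or complementarity pattern, at a cost of $\binom nm$ or $2^n$ linear programs; see Buchheim [2] and Buchheim and Duer [3]. A single quantity instrument already makes the problem NP-hard [13]. For $p=0$, McMullen's upper bound theorem [10] reduces the count to $O(\varphi^n)$, where $\varphi=1.618\ldots$ is the golden ratio.

Several tools used here are borrowed. Searching through adjacent bases is the method of multiparametric programming [7], whose degenerate case is treated by perturbation in [6]. Lemma 3 is a form of McMullen's theorem, proved by the sampling method of Clarkson [5]. Applying such a bound to two polyhedra at once follows Keiding's count of Nash equilibria [9], where the same constant $27/4$ appears. The main new step is Lemma 4. It uses the familiar polynomial construction of cyclic polytopes on the primal and dual sides of *one* linear program, and this makes the two thresholds sharp simultaneously.

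## 2. GEOMETRY OF THE WIDER TWO-LEVEL PROBLEM

### 2.1 Problem Definition

All data are rational, and $\ell$ is their encoding length. The behavioral variables are $x\in\mathbb R^n$ and the policy variables are $y$.

**P1 -** Maximize a linear function $f(x,y)$ subject to $(x,y)\in Q$ and $x=x(y)$.

Here $Q$ is a polyhedron given by inequalities, and $x(y)$ is the response defined by:

**P2 -** Given $y$, maximize $(c+Dy)\cdot x$ subject to $Hx=b+Ey$, $x\ge0$.

The matrix $H$ is $m\times n$, of rank $m$. The *price rank* and *quantity rank* are
$$p=\operatorname{rank}[H^T,D]-m,\qquad q=\operatorname{rank}E.$$
Neither exceeds the number of policy variables.

The data include linearly independent vectors $\Lambda_1,\dots,\Lambda_n$. The response $x(y)$ is the optimal solution of P2 that lexicographically maximizes $(\Lambda_1\cdot x,\dots,\Lambda_n\cdot x)$. A policy without such a solution is infeasible. The value of P1 is a supremum, which need not be attained.

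If $D=0$, $Q=\{y\ge0\}$ and optimal responses are unique, P1 is the problem of [4]. If $Q$ restricts only $y$ and the feasible regions of P2 are bounded, the usual optimistic and pessimistic conventions are also covered. For these, take $\Lambda_1$ to be plus or minus the $x$-part of $f$; if that part is zero, any rule will do.

### 2.2 Frames and Attainable Bases

Let $L$ be the row space of $H$. Choose an affine function $\xi(y)$ with $H\xi(y)=b+Ey$, and put $\sigma(y)=-(c+Dy)$. Then P2 minimizes $\sigma\cdot x$ over the nonnegative points of $\xi+L^\perp$. Its vectors of reduced costs lie in $\sigma+L$. As $y$ varies, these two sets sweep out affine spaces $X$ and $S$.

**Frame:** A triple $(L,X,S)$ of rational spaces in $\mathbb R^n$, where $L$ is linear of dimension $m$, and $X,S$ are affine with $X+L^\perp=X$ and $S+L=S$. Its ranks are defined by
$$\dim S=m+p,\qquad \dim X=n-m+q.$$

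A *basis* is an $m$-set $B$ of coordinates such that restriction to $B$ maps $L$ bijectively onto $\mathbb R^B$. Let $x^B(\xi)$ be the point of $\xi+L^\perp$ that vanishes off $B$. Let $s^B(\sigma)$ be the point of $\sigma+L$ that vanishes on $B$. Both maps are linear.

**Attainable basis:** A basis $B$ such that some point of $X$ is positive on $B$ and zero elsewhere, and some point of $S$ is zero on $B$ and positive elsewhere.

The *dual frame* $(L^\perp,S,X)$ interchanges $p$ and $q$. Its attainable bases are the complements of the original ones.

Call a frame *regular* if no point of $X$ has more than $\dim X$ zero coordinates, and no point of $S$ has more than $\dim S$.

### 2.3 Optimal Solutions to P1

Put $\eta(\varepsilon)=(\varepsilon,\dots,\varepsilon^n)$ and $\zeta(\varepsilon)=-\sum_i\varepsilon^i\Lambda_i$. Say that $y$ *selects* $B$ if, for all sufficiently small $\varepsilon>0$,
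$$x^B(\xi(y)+\eta(\varepsilon))>0\ \text{ on }B,\qquad s^B(\sigma(y)+\zeta(\varepsilon))>0\ \text{ off }B. \tag{1}$$

**Lemma 1.** The response $x(y)$ exists if and only if $y$ selects some basis $B$, and then $x(y)=x^B(\xi(y))$. The policies selecting $B$ are described by $n$ linear inequalities, some possibly strict, which can be computed in polynomial time.

**Proof.** Each coordinate in (1) is an affine function of $y$ plus a polynomial in $\varepsilon$. This polynomial has no constant term and is independent of $y$. It is nonzero, because the coefficient vectors of $\eta$, and those of $\zeta$, span $\mathbb R^n$. Thus (1) requires the affine function to be nonnegative if the lowest nonzero coefficient is positive, and positive otherwise.

Suppose $y$ selects $B$. Then $\bar x=x^B(\xi(y))$ is feasible for P2. Any other feasible $x$ has a positive coordinate off $B$. Hence $(\sigma(y)+\zeta(\varepsilon))\cdot(x-\bar x)>0$ for small $\varepsilon$, which says that $\bar x=x(y)$.

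Conversely, suppose $x(y)$ exists. The perturbed program has the feasible point $x(y)+\eta(\varepsilon)$. It is bounded for small $\varepsilon$, since each of the finitely many extreme rays of its feasible region worsens the lexicographic objective. Some one basis is therefore primal and dual feasible along a sequence $\varepsilon\to0$. The coordinates in (1) are nonzero polynomials in $\varepsilon$, so this basis is selected. ∎

**P3 -** Given $B$, find the supremum of $f$ on
$$F(B)=\{(x,y)\in Q:\ y\text{ selects }B,\ x=x^B(\xi(y))\}.$$

This is the high-point problem for $B$. The next lemma collects the facts needed about perturbation, and is proved in Appendix I.

**Lemma 2.**

(a) In a regular frame, a basis $B$ is attainable if $X$ has a nonnegative point vanishing off $B$ and $S$ has a nonnegative point vanishing on $B$.

(b) In a regular frame, any two attainable bases are joined by a sequence of attainable bases, each obtained from its predecessor by one exchange.

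(c) One can compute in polynomial time an $\varepsilon_*>0$ such that the frames $(L,X+\eta(\varepsilon),S+\zeta(\varepsilon))$, $0<\varepsilon\le\varepsilon_*$, are regular and all have the same attainable bases.

Call the frame obtained with $\varepsilon_*$ the *working frame*. By (1) and part (c), every selected basis is attainable in it. With Lemma 1, this proves:

**Theorem 1.** The feasible set of P1 is the union of the sets $F(B)$ over the attainable bases of the working frame. The value of P1 is the largest of their high-point values. Every optimal solution of P1 solves P3 for one of these bases.

The working frame has the same $n,m,p,q$ as P1, and does not depend on $f$ or $Q$. Conversely, every frame arises from a problem with separate price and quantity variables. In that problem each attainable basis is the only optimal basis at some policy, and $Q$ may prescribe that policy. A list that is to serve for every $Q$ must therefore contain them all. It remains to count them.

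### 2.4 An Upper Bound

**Lemma 3.** Consider a frame with $d=\dim S=m+p$. If $0<\theta<1$, $z>0$ and $\theta(1+z)\le1$, the number of attainable bases is at most
$$2\,z^{-p}\left(\frac{1+z}{\theta}\right)^{d/2}(1-\theta)^{d-n}. \tag{2}$$

**Proof.** Attainability survives small translations of $X$ and $S$, so by Lemma 2(c) we may assume regularity. Each vertex $v$ of $S_+=S\cap\mathbb R^n_+$ then has a zero set $J(v)$ of size $d$. Every $s\in S$ can be written as
$$s=v+\sum_{j\in J(v)}s_jg^j,$$
where the $g^j$ are the edge directions at $v$.

Choose a positive vector $\omega$ orthogonal to no edge direction. Split $J(v)$ into $J^-(v)$ and $J^+(v)$ according to the sign of $\omega\cdot g^j$. (These are analogues of the T-sets of [4].)

Form a random set $G$ by including each coordinate independently with probability $\theta$. If $J^-(v)\subseteq G\subseteq J(v)$, then $v$ is the unique minimizer of $\omega\cdot s$ on $\{s\in S_+:s_G=0\}$. These events are therefore disjoint for different $v$, and
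$$\sum_v\theta^{|J^-(v)|}(1-\theta)^{n-d}\le1.$$
Maximization gives the same inequality for $J^+$. With $r(v)=\min(|J^-(v)|,|J^+(v)|)\le d/2$, it follows that
$$\sum_v\theta^{r(v)}\le2(1-\theta)^{d-n}. \tag{3}$$

Let $B$ be attainable. Since $\omega>0$, the function $\omega\cdot s$ has a minimizing vertex $v$ on the nonempty face $\{s\in S_+:s_B=0\}$. No edge of this face descends from $v$, so $J^-(v)\subseteq B\subseteq J(v)$. Thus $B$ is obtained from $J(v)$ by deleting $p$ members of $J^+(v)$. With $r=r(v)$, the number of choices is at most
$$\binom{d-r}{p}\le z^{-p}(1+z)^{d-r}\le z^{-p}\left(\frac{1+z}{\theta}\right)^{d/2}\theta^{r}.$$
The last step uses $\theta(1+z)\le1$ and $r\le d/2$. Summing with (3) gives (2). ∎

Applied to the dual frame, Lemma 3 gives a second bound, in terms of $q$. Cyclic polytopes are extremal for either count alone. But $X$ and $S$ cannot be chosen independently: the orthogonal complement of the direction of $X$ must lie in the direction of $S$. The following construction meets this requirement.

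### 2.5 Geometry of a Folded Moment Curve

Place coordinate $j$ at the point
$$t_j=(-1)^j j,\qquad j=1,\dots,n.$$
The dual side will use the order of the numbers $t_j$. The primal side will use the order of their squares.

A *run* of $B\subseteq\{1,\dots,n\}$ is a maximal sequence $j,j+2,j+4,\dots$ of members of $B$. It is *odd* if it has an odd number of members. An *alternation* is a pair of successive members of $B$, in increasing order, that have opposite parity.

**Lemma 4.** Let $1\le g\le m\le d\le n$ and $2g\le d$. There is a frame with $\dim L=m$, $p=d-m$ and $q=m-g$ in which every $m$-set with at most $d-m$ odd runs and at least $g$ alternations is an attainable basis.

**Proof.** Identify a polynomial with its vector of values at $t_1,\dots,t_n$. Let $V$ consist of the polynomials of degree less than $d$, and let $O$ be spanned by $t,t^3,\dots,t^{2g-1}$. Then $O\subseteq V$, $\dim V=d$ and $\dim O=g$. Put
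$$S=t^d+V,\qquad X=O^\perp.$$
Any rational $m$-dimensional space $L$ with $O\subseteq L\subseteq V$ completes a frame with the stated ranks. Let $B$ be one of the sets in the statement.

*Choice of $L$.* Restriction to $B$ maps $V$ onto $\mathbb R^B$, since $m\le d$. It is injective on $O$, since the $t_j^2$ are distinct and nonzero and $g\le m$. We can therefore add $m-g$ vectors of $V$ to $O$ so that $B$ becomes a basis. The required determinant is thus a nonzero polynomial in the added vectors. There are finitely many sets $B$, so one rational choice works for all of them.

*The point of $S$.* Pair off consecutive members of each run. Take a factor $(t-t_j)(t-t_{j+2})$ for each pair, and a factor $(t-t_j)^2$ for the member left over in each odd run. No $t_i$ lies strictly between $t_j$ and $t_{j+2}$. The product is therefore zero on $B$ and positive elsewhere. It is monic of degree at most $d$. Multiplying by a suitable power of $t+n+1$ puts it in $S$ without changing its signs.

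*The point of $X$.* Suppose no vector that is positive on $B$ and zero elsewhere is orthogonal to $O$. By Stiemke's theorem of the alternative [12], some member of $O$ is nonnegative on $B$ and not identically zero there. Write it as $tR(t^2)$, with $\deg R<g$.

The set $B$ contains $j_0<\dots<j_g$ of alternating parity, so the numbers $R(j_i^2)$ weakly alternate in sign. The divided difference of $R$ at these $g+1$ points is zero, and its terms all have the same weak sign. Hence every term is zero, and $R=0$. This is a contradiction. ∎

### 2.6 The Threshold

**Theorem 2.** Let $n\to\infty$ with $m/n\to\mu\in(0,1)$, $p/n\to\alpha$ and $q/n\to\kappa$. Consider frames with $\dim L=m$ and ranks at most $p$ and $q$. Put
$$\alpha^*=\frac{\mu(1-\mu)}{1+\mu},\qquad\kappa^*=\frac{\mu(1-\mu)}{2-\mu}.$$

(a) If $\alpha<\alpha^*$ or $\kappa<\kappa^*$, there is $\delta>0$ such that, for large $n$, every such frame has at most $2^{-\delta n}\binom nm$ attainable bases.

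(b) If $\alpha>\alpha^*$ and $\kappa>\kappa^*$, there are such frames with $(1-o(1))\binom nm$ attainable bases.

**Proof.** Duality replaces $\mu$ by $1-\mu$ and interchanges the two thresholds.

(a) We may assume $\alpha<\alpha^*$. Enlarging $S$ destroys no attainable basis, so we may also assume that the price rank is exactly $p$ and that $\alpha>0$. Put
$$(k_0,k_1,k_2)=\Big(n-m-p,\ p,\ \frac{m-p}{2}\Big),\qquad K=k_0+k_1+k_2,\qquad a_i=k_i/K.$$
Take $\theta=1-a_0$ and $z=a_1/a_2$. The condition $\theta(1+z)\le1$ reads $(1-a_0)^2\le a_2$, which simplifies to $p(n+m)\le m(n-m)$. It holds strictly in the limit. The bound (2) becomes $2\prod_i a_i^{-k_i}$.

Let $\nu=m/n$, and let $a'=(1-\nu,\ \nu(1-\nu),\ \nu^2)$. Then
$$\prod_i a_i^{-k_i}=\nu^{-m}(1-\nu)^{m-n}\exp\Big(-K\sum_i a_i\ln\frac{a_i}{a_i'}\Big).$$
The probability vectors $a$ and $a'$ have different limits, since $(1-a_0')^2=a_2'$. By Gibbs' inequality the sum has a positive limit. Finally, $K\ge n/2$ and $\nu^{-m}(1-\nu)^{m-n}\le(n+1)\binom nm$.

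(b) We may assume $\mu\le1/2$. Choose $B$ uniformly among the $m$-sets. Any fixed number of membership indicators are asymptotically independent with mean $\mu$. By Chebyshev's inequality, the frequency of each fixed pattern therefore converges in probability to its probability under independence.

At most $n/i$ runs have length above $i$. So the number of odd runs, divided by $n$, converges in probability to
$$\sum_{i\text{ odd}}(1-\mu)^2\mu^i=\alpha^*.$$
For each $\epsilon>0$, with probability tending to one, the number of alternations divided by $n$ exceeds
$$\sum_{i\ge0}\mu^2(1-\mu)^{2i}-\epsilon=\mu-\kappa^*-\epsilon.$$

Fix a small $\epsilon$, and take $d=m+\lceil(\alpha^*+\epsilon)n\rceil$ and $g=\lfloor(\mu-\kappa^*-\epsilon)n\rfloor$. Because $\mu\le1/2$,
$$2(\mu-\kappa^*)=\frac{2\mu}{2-\mu}\le\frac{2\mu}{1+\mu}=\mu+\alpha^*.$$
Thus $2g\le d$ for large $n$. Also $1\le g\le m\le d\le n$, $d-m\le p$ and $m-g\le q$. Lemma 4 supplies the frame. ∎

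### 2.7 Growth Rates

Let $M(n,p,q)$ be the largest number of attainable bases in a frame on $n$ coordinates, with any $m$ and with ranks at most $p$ and $q$. Define
$$\rho(\alpha,\kappa)=\sup_n\frac1n\log_2M(n,\alpha n,\kappa n).$$
This function is nondecreasing and at most $1$. It is symmetric, by duality.

In a direct product of frames, dimensions and ranks add, while the numbers of attainable bases multiply. The *idle* frame $(\{0\},\mathbb R,\{1\})$ has one coordinate, ranks zero and one attainable basis. It can therefore be used for padding.

For $\varphi\le\lambda\le2$, put $z=\lambda^2-\lambda-1$ and
$$\alpha_\lambda=\frac{z}{2\lambda^2-\lambda},\qquad\kappa_\lambda=\frac1{2\lambda^2-\lambda},\qquad\rho_\lambda=\log_2\lambda-\alpha_\lambda\log_2z,$$
with $0\log0=0$. The number $\alpha_\lambda$ increases from $0$ to $1/6$.

| $\lambda$ | $\alpha_\lambda$ | $\kappa_\lambda$ | $2^{\rho_\lambda}$ |
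|---|---|---|---|
| $\varphi$ | 0 | 0.276 | 1.618 |
| 1.7 | 0.047 | 0.245 | 1.837 |
| 1.8 | 0.094 | 0.214 | 1.944 |
| 1.9 | 0.133 | 0.188 | 1.989 |
| 2 | 1/6 | 1/6 | 2 |

**Theorem 3.**

(a) $\rho(\alpha_\lambda,\kappa)\le\rho_\lambda$ for every $\kappa$, with equality when $\kappa\ge\kappa_\lambda$.

(b) $\rho(\alpha,\kappa)=1$ if and only if $\alpha\ge1/6$ and $\kappa\ge1/6$.

(c) If $w=p+q$ satisfies $1\le w\le n$, then $M(n,p,q)\le2\,(27/4)^{n/4}(4n/w)^{w/2}$.

**Proof.** (a) For $\varphi<\lambda\le2$, take $\theta=1-1/\lambda$. Then $\theta(1+z)=(\lambda-1)^2\le1$ and $(1+z)/\theta=\lambda^2$. Since $z\le1$, Lemma 3 gives $M(n,p,q)\le2\lambda^nz^{-p}$. Applying this to powers of a frame removes the factor $2$, so
$$\rho(\alpha,\kappa)\le\log_2\lambda-\alpha\log_2(\lambda^2-\lambda-1). \tag{4}$$
This is the upper bound; for $\alpha=0$, let $\lambda\downarrow\varphi$. Appendix II derives the matching lower bound from Lemma 4.

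(b) Sufficiency is the case $\lambda=2$ of (a). If $\alpha<1/6$, the right side of (4) equals $1$ at $\lambda=2$, and has derivative $(1/2-3\alpha)/\ln2>0$ there. A slightly smaller $\lambda$ gives $\rho<1$. The case $\kappa<1/6$ is symmetric.

(c) Consider a frame whose ranks sum to $w'\le w$. Apply (2) to it and to its dual, with $\theta=1/3$ and $z=w/n$. The two values of $d$ sum to $n+w'$. The geometric mean of the two bounds is
$$2\,(27/4)^{n/4}(4/3)^{w'/4}(1+z)^{(n+w')/4}z^{-w'/2}.$$
This increases with $w'$. Now use $(1+z)^{(n+w)/4}\le e^{w/2}$ and $e\sqrt{4/3}<4$. ∎

Since $(27/4)^{1/4}<1.612<\varphi$, part (c) improves exponentially on the worst-case count of behaviorally optimal bases whenever there are $o(n)$ policy variables. This applies in particular to the original problem of [4].

## 3. ALGORITHMIC PRINCIPLES

Theorem 1 reduces P1 to one high-point problem per attainable basis. The remaining task is to find those bases without trying all the others.

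By Lemma 2(a), attainability can be tested with two linear programs. By Lemma 2(b), a search through single exchanges reaches every attainable basis. The search must continue through bases for which $F(B)$ is empty, since the restraints $Q$ may disconnect the feasible set.

## 4. ALGORITHM

1. Compute the working frame, and denote it by $(L,X,S)$.

2. Find nonnegative points $\xi\in X$ and $\sigma\in S$. If either does not exist, P1 is infeasible. Stop.

3. Find an optimal basis for minimizing $\sigma\cdot x$ over the nonnegative points of $\xi+L^\perp$. Mark it and place it in a queue.

4. If the queue is empty, go to Step 7. Otherwise remove a basis $B$.

5. Solve P3 for $B$. Record its value, and an optimal point if one exists.

6. Test each unmarked basis that differs from $B$ by one exchange. Mark and queue those that are attainable. Go to Step 4.

7. If every $F(B)$ was empty, report infeasibility. Otherwise report the largest value, together with a recorded point attaining it, if there is one.

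## 5. REMARKS

**Steps 1 to 3.** The program in Step 3 is primal and dual feasible. A primal and dual feasible basis can be found in polynomial time [11]. It is attainable by Lemma 2(a).

**Step 5.** A system with strict inequalities is tested by maximizing their common slack. If $F(B)$ is nonempty, making its inequalities weak does not change the supremum. A further feasibility test decides whether a finite supremum is attained.

**Step 6.** There are at most $m(n-m)$ candidates, each tested in polynomial time.

These observations prove:

**Theorem 4.** The algorithm solves P1 in time $M(n,p,q)\,\ell^{O(1)}$. For problems with $p\le\alpha n$ and $q\le\kappa n$, this is at most $2^{\rho(\alpha,\kappa)n}\ell^{O(1)}$. Under the hypotheses of Theorem 2(a), the time is also at most $2^{-\delta n}\binom nm\ell^{O(1)}$.

One may ask whether an algorithm that does not list bases could be faster. The Strong Exponential Time Hypothesis (SETH) [8] implies that, for every $\delta>0$, satisfiability of CNF formulas in $v$ variables cannot be decided in time $2^{(1-\delta)v}$ times a polynomial in the formula size.

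**Theorem 5.** Assume SETH, and let $0\le\tau<\rho(\alpha,\kappa)$. No algorithm decides feasibility of P1, with impact restraints allowed, in time $2^{\tau n}\ell^{O(1)}$ on all problems with $p\le\alpha n$ and $q\le\kappa n$.

**Proof.** Choose a frame on $n_0$ coordinates, with ranks at most $\alpha n_0$ and $\kappa n_0$, that has $M_0>2^{\tau n_0}$ attainable bases. Replacing it by a power, we may assume $k=\lfloor\log_2M_0\rfloor>\tau n_0$. Let $m_0=\dim L$.

Label $2^k$ of these bases as $B_w$, $w\in\{0,1\}^k$. Fix rational points $\xi_w\in X$ and $\sigma_w\in S$ as in the definition of attainability. All these data are constants.

Given a formula in $v$ variables, take $\lceil v/k\rceil$ copies of the frame. Copy $i$ has policy variables $y^i_w\ge0$ with $\sum_wy^i_w=1$. Its behavioral data are
$$\xi^i=\xi_0+\sum_wy^i_w(\xi_w-\xi_0),\qquad\sigma^i=\sigma_0+\sum_wy^i_w(\sigma_w-\sigma_0),$$
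where $0$ is the zero label. The rank bounds are satisfied. Impose the impact restraints
$$x^i\ge\sum_wy^i_w\xi_w. \tag{5}$$
Read the coordinates of the vectors $\sum_wy^i_ww$ as truth values, and impose each clause as a linear inequality.

By Lemma 1 every response is basic, so $x^i$ has at most $m_0$ positive coordinates. Two distinct sets $B_w$ together have more than $m_0$ members. Hence (5) forces $y^i$ to be a unit vector, and a feasible policy gives a satisfying assignment.

Conversely, a satisfying assignment specifies one label $w$ for each copy. For the corresponding policy, $x^i=\xi_w$ is the unique optimal response, and (5) holds.

The supposed algorithm would therefore decide satisfiability in time $2^{(\tau n_0/k)v}$ times a polynomial. Since $\tau n_0/k<1$, this contradicts SETH. ∎

## 6. NUMERICAL EXAMPLE

Take $n=8$, $m=3$, $d=4$ and $g=2$ in Lemma 4. Thus $t=(-1,2,-3,4,-5,6,-7,8)$. Let $L$ be spanned by $1,t,t^3$. The behavioral problem has one quantity instrument $y_1$ and one price instrument $y_2$:
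$$\text{maximize }\sum_j(y_2t_j^2-t_j^4)x_j$$
$$\text{subject to }\sum_jx_j=y_1,\quad\sum_jt_jx_j=0,\quad\sum_jt_j^3x_j=0,\quad x\ge0.$$

For $k=2,\dots,7$, the set $B=\{k-1,k,k+1\}$ has one odd run and two alternations. The polynomial of Lemma 4 is
$$(t^2-k^2)^2-(t-t_k)^2.$$
Its coefficient of $t^2$ shows that it gives the reduced costs at $y_2=2k^2+1$. For $y_1>0$, the basic variables are positive and proportional to
$$\Big(\frac{2k+1}{k-1},\ 4,\ \frac{2k-1}{k+1}\Big).$$

For instance, $y=(10,9)$ gives $x=(5,4,1,0,0,0,0,0)$, with reduced costs $(0,0,0,140,392,1008,1944,3564)$. At this price, changing the positive quantity $y_1$ only rescales $x$. Changing $y_2$ reaches each of the other five bases.

## 7. CONCLUSION

The basis theorem of [4] extends to price instruments. A shortage of either kind of instrument excludes all but an exponentially small fraction of the bases. Theorem 2 gives the exact threshold for each limiting value of $m/n$ in $(0,1)$.

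The exact growth rate is not determined here when both ranks are small. With a single instrument, its base lies between $\sqrt2$, given by Goldfarb's cubes (see [1]), and $1.612$. The proof of Theorem 5 uses impact restraints and the fact that responses are basic. It does not exclude faster methods when such restraints are absent. Instruments that change the matrix $H$ have not been treated.

## Appendix I: Perturbation and Neighboring Bases

This appendix proves Lemma 2. Write $X=\{x:Ax=a\}$, where $A$ has full row rank $m-q$. Its rows lie in $L$, so its columns in any basis $B$ have full rank. Each argument about $X$ applies to $S$ by duality.

**Part (a).** A nonnegative solution supported in $B$ yields a nonnegative basic solution of $Ax=a$ on some column basis $K\subseteq B$. By regularity it is positive on $K$. Raise the coordinates in $B\setminus K$ slightly, and adjust those in $K$. The result is positive on all of $B$.

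**Part (c).** For each column basis $K$ of $A$, the entries of $A_K^{-1}(a+A\eta(\varepsilon))$ are nonzero polynomials in $\varepsilon$. After clearing denominators, Cramer's rule bounds their integer coefficients by a number $\Delta$ computable in polynomial time. Choose $\Delta$ to serve for $S$ and $\zeta$ as well.

None of these polynomials has a root in $(0,\varepsilon_*]$, where $\varepsilon_*=1/(\Delta+2)$. A solution with fewer than $m-q$ nonzero coordinates would give a basic solution with a zero basic entry. The translated frames are therefore regular. By the proof of (a), attainability depends only on the signs of these polynomials, which are constant on the interval.

**Part (b).** The points of $X$ vanishing on a set $Z$ form either the empty set or a subspace of codimension $|Z|$. Indeed, if their dimension were larger, we could set that many further coordinates to zero and contradict regularity.

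For a basis $C$, the map $x^C$ takes $X$ onto the points of $X$ vanishing off $C$. Hence the set of $\xi\in X$ at which one specified basic coordinate of $x^C(\xi)$ vanishes is empty or has codimension one. For two specified coordinates it is empty or has codimension two.

Let $B$ and $B'$ be attainable. Choose $(\xi,\sigma)$ and $(\xi',\sigma')$ in $X\times S$ at which they are, respectively, strictly primal and dual feasible. These conditions are open, so the points may be chosen generically. Then no basis has a zero basic coordinate at $\xi$ or $\xi'$, and none has two anywhere on the segment between them. The same holds for nonbasic reduced costs and the segment from $\sigma$ to $\sigma'$.

Move from $(\xi,\sigma)$ to $(\xi',\sigma)$. By convexity the program stays primal and dual feasible. Its optimal $x$ is unique, because no nonbasic reduced cost is zero. Except at finitely many points, the optimal basis is unique, attainable and locally constant.

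At an exceptional point, the bases on the two sides are both optimal. Both contain the support of $x$, which has at least $m-1$ members. They therefore differ by at most one exchange. The dual argument covers the move from $(\xi',\sigma)$ to $(\xi',\sigma')$. ∎

## Appendix II: Counting Bases Below the Threshold

This appendix proves $\rho(\alpha_\lambda,\kappa_\lambda)\ge\rho_\lambda$. Put $a=1/\lambda\ge1/2$. Generate a binary sequence by concatenating independent blocks
$$0,\quad 11,\quad 10\qquad\text{with probabilities}\qquad a,\quad a^2,\quad za^2=1-a-a^2.$$
The mean block length is $2-a$.

Let $n$ be even. Take the first $n/2$ letters of each of two independent such sequences. If the last block of either is cut, change its remaining letter to $0$. Use the two strings as the indicators of a set $B$ on the odd and even coordinates.

Let the strings contain, in total, $r$ blocks $11$ and $h$ blocks $10$. Then $|B|=2r+h$, and $B$ has $h$ odd runs. A final block $0$ may also arise from a cut block, whose first letter has probability $1-a\le a$. So each particular set $B$ has probability at most
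$$4\lambda^{-n}z^h. \tag{6}$$
When $\lambda=\varphi$, we have $h=0$ and read $z^h$ as $1$.

The current block and the position within it form a finite, irreducible, aperiodic Markov chain. So does a pair of independent copies. The frequency of every fixed pattern therefore converges in probability to its stationary probability. In particular, with probability tending to one,
$$r=\kappa_\lambda n+o(n),\qquad h=\alpha_\lambda n+o(n). \tag{7}$$

To count alternations, let $u_i$ be the stationary probability of the word $10^i$. This is also the probability of $0^i1$, since both equal $\Pr(0^i)-\Pr(0^{i+1})$. Every $0$ ends a block, so
$$u_0=\frac{1-a+a^2}{2-a},\qquad u_i=\frac{(1-a)(1-a^2)}{2-a}\,a^{i-1}\quad(i\ge1).$$

An alternation is an occurrence of $10^{2i}1$ in the interleaved string. It requires $10^i$ in one sequence and $0^i1$ in the other, and so has limiting frequency $u_i^2$. Now
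$$\sum_{i\ge0}u_i^2=\frac{2-4a+3a^2}{(2-a)^2}=\frac{1-a}{2-a}+\frac{a(2a-1)}{(2-a)^2}\ \ge\ \frac{1-a}{2-a}=\alpha_\lambda+\kappa_\lambda.$$
Thus, with probability tending to one, $B$ satisfies (7) and has at least $r+h-o(n)$ alternations.

By (6) and (7), there are at least $2^{\rho_\lambda n-o(n)}$ such sets. There are at most $(n+1)^2$ pairs $(r,h)$, so a family of this size shares one pair. Apply Lemma 4 to it, with
$$m=2r+h,\qquad d=2r+2h,\qquad g=r+h-o(n),\quad g\le r+h.$$
All its members are attainable in one frame, whose ranks are
$$p=h=\alpha_\lambda n+o(n),\qquad q=m-g=\kappa_\lambda n+o(n).$$
If $\alpha_\lambda=0$, then $p=0$ exactly. Adding $o(n)$ idle coordinates brings the two rank ratios down to at most $\alpha_\lambda$ and $\kappa_\lambda$. Letting $n\to\infty$ proves the bound. ∎
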